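# Synchronizing Data and Learning Rate Schedules Can Improve the Scaling Exponent of SGD on Hard Power-Law Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Mid-training (MT) spends a small budget of target data, possibly mixed with replayed pretraining (PT) data. Wen et al. (2026) showed that the best way to mix the two depends on the learning rate (LR) schedule, and left the joint optimum open. We determine the optimal expected MT loss over all data and LR schedules fixed in advance, up to logarithmic factors, for single-sample SGD on Gaussian linear regression with aligned power-law spectra. We assume that the task is hard, that the PT spectrum decays at least as fast as the MT spectrum, and that the number of steps $T$ is polynomial in the MT budget $N$. If the PT spectrum decays strictly faster, replay can improve the scaling exponent even when PT data carries no information about the target. It does so by stabilizing polynomially large MT steps. Until statistical error or forgetting takes over, $N$ samples then act like $N^{1-1/p}T^{1/p}$ samples, for an explicit $p>1$. With a sufficient spectral gap and sufficient compute, this reaches the minimax rate. The gain in the exponent disappears if either schedule has a bounded number of monotone pieces, however the other is chosen.

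## 1 Introduction

Language models are commonly pretrained on abundant generic data and then mid-trained on scarce target data. Two schedules govern the second phase. The *data schedule* $\gamma_t$ is the probability of using MT data at step $t$, and the *LR schedule* $\eta_t$ is the step size.

Wen et al. (2026) found that these choices interact. In their experiments, replaying PT data lowers the final MT loss when the LR decays throughout training, and raises it when the LR is constant. Their theory optimizes one schedule while holding the other fixed. It therefore leaves open whether replay has value of its own or only compensates for a badly timed LR decay. This leads to our question: *when both schedules are optimized without restriction, how small can the MT loss be with $N$ MT samples and $T$ steps?*

We answer it for single-sample SGD on Gaussian linear regression, with $T$ polynomial in $N$. Feature $i$ has variance $i^{-a}$ in MT data and $i^{-b}$ in PT data, where $b\ge a$, and it contributes $i^{-1-r}$ to the initial MT loss. We consider *hard* tasks, meaning $a>1+r$. In this regime warmup-stable-decay schedules are optimal for a single source in scaling-law models (Li et al., 2026a; Bordelon and Mori, 2026). Ordinary one-pass SGD has loss about $N^{-r/a}$, while the minimax rate is $N^{-r/(1+r)}$.

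We first show that **joint scheduling turns compute into effective MT data.** A very large MT step makes progress on low-variance features and creates large errors on high-variance ones. When $b>a$, PT data can remove these errors while preserving most of the progress. We identify how much replay each large step requires. This gives a scaling law in $(N,T)$, with a matching lower bound over all schedules and no ceiling on the LR (Section 2.2).

In particular, **replay can improve the exponent without supplying any information.** Suppose that the checkpoint already minimizes the PT loss exactly. Replay still gives a polynomial gain whenever $b>a$ and $T=N^\kappa$ with $\kappa>1$. For $a=2$, $b=3$, $r=1/2$ and $T=N^{5/3}$, it improves the rate from $N^{-1/4}$ to the minimax rate $N^{-1/3}$.

Finally, **the gain requires both schedules to oscillate.** In the same example, every monotone data schedule is limited to $N^{-1/4}$ under every LR schedule. Every warmup-stable-decay or cosine LR schedule is limited to $N^{-1/4}$ under every data schedule (Section 2.3). Appendix A discusses related work.

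## 2 Theoretical Analysis

### 2.1 Setup

**PT and MT data.** Let $H=\operatorname{diag}(\lambda_i)_{i\ge1}$ and $G=\operatorname{diag}(g_i)_{i\ge1}$. The two sources generate samples according to

$$
\begin{aligned}
\text{MT:}&\quad x\sim\mathcal N(0,H), && y=\langle x,w\rangle+\sigma\xi,\\
\text{PT:}&\quad x\sim\mathcal N(0,G), && y=\langle x,w^{\rm PT}\rangle+\sigma\xi,
\end{aligned}
$$

where $\sigma>0$ and $\xi\sim\mathcal N(0,1)$ is independent of $x$.

**Assumption 2.1 (Hard power-law task).** For some $r>0$ and $b\ge a>1+r$,

$$
\lambda_i=i^{-a},\qquad g_i=i^{-b},\qquad \lambda_iw_i^2=i^{-1-r}.
$$

The signs of the $w_i$ are arbitrary. We write $\Delta=b-a$. When $\Delta>0$, the leading features are shared by both sources, and later features are increasingly specific to MT.

We place the origin at the checkpoint, so $\theta_0=0$, and study two models.

- **Shared optimum:** $w^{\rm PT}=w$. The two losses have a common minimizer, as in Wen et al. (2026).
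- **Converged checkpoint:** $w^{\rm PT}=0$. Pretraining is complete, and the PT distribution does not depend on $w$.

**Schedules and SGD.** A joint schedule is a deterministic sequence $(\gamma_t,\eta_t)_{t=1}^T$ with

$$
\gamma_t\in[0,1],\qquad \eta_t\ge0,\qquad \sum_t\gamma_t\le N.
$$

Step $t$ independently draws a fresh sample, from MT with probability $\gamma_t$ and from PT otherwise. It then sets

$$
\theta_t=\theta_{t-1}-\eta_t(\langle x_t,\theta_{t-1}\rangle-y_t)x_t.
$$

The final excess MT loss is $R=\mathbb E\|\theta_T-w\|_H^2$. Its infimum over joint schedules is $R^*(N,T)$. Throughout, $N\le T\le N^{\kappa_0}$ for an arbitrary fixed $\kappa_0$.

### 2.2 Joint Scheduling Turns Compute into Effective MT Data

Define

$$
p=\max\left\{\frac{2b}{2a-1},\ \frac{b-1}{a-1}\right\}>1,
\qquad
N_{\rm eff}=N\left(\frac TN\right)^{1/p}.
$$

**Theorem 2.1 (Informal).** *Under Assumption 2.1, up to powers of $\log N$, the optimal loss $R^*(N,T)$ is as follows.*

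*(i) With a converged checkpoint, it is*

$$
\Phi_{\rm cv}=\underbrace{N^{-r/(1+r)}}_{\text{statistical error}}
+\underbrace{N_{\rm eff}^{-r/a}}_{\text{limited compute}}
+\underbrace{N^{-r(1+2\Delta)/b}+N^{-(r+2\Delta)/a}}_{\text{forgetting}}.
$$

*(ii) With a shared optimum, it is*

$$
\Phi_{\rm sh}=\min\left\{T^{-r/b},\ N^{-r/(1+r)}+N_{\rm eff}^{-r/a}\right\}.
$$

Appendix C gives the formal statements and the schedules. The proofs are in Appendices D and E.

**Interpretation of Theorem 2.1.** Consider the features with index near $j$. Ignoring constants, an MT step of size $\mu$ multiplies the variance of their weights by $1-\mu j^{-a}+\mu^2j^{1-2a}$. The last term comes from sampling noise, and it causes growth when $j\lesssim\mu^{1/(a-1)}$.

Replay with cumulative LR $\tau$ multiplies the same variance by about $e^{-\tau j^{-b}}$. Canceling the growth thus requires $\tau\gtrsim j^b\min\{1,\mu^2j^{1-2a}\}$ at every unstable scale. The worst scale is $j=\mu^{2/(2a-1)}$ or $j=\mu^{1/(a-1)}$, which gives $\tau\gtrsim\mu^p$. With $T/N$ replay steps per MT sample, we can afford $\mu=(T/N)^{1/p}$. The cumulative MT learning rate is then $N_{\rm eff}$.

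**The optimal schedule ends with pure MT data.** Our schedule follows each MT step of size $\mu$ by about $\mu^p$ PT steps of constant size. It repeatedly halves $\mu$ and stops replaying once $\mu$ is small. The local MT fraction therefore rises as a negative power of the MT learning rate and finally becomes one. This resembles the three-stage optimum of Wen et al. (2026), but here the LR also changes whenever the source changes. The branch $T^{-r/b}$ in part (ii) is attained by PT data alone.

**Replay can also erase what MT has taught.** With a converged checkpoint, PT steps pull the weights back to zero. The first forgetting term comes from the lowest-variance features that the large steps learn. The second comes from features just beyond the reach of the final pure MT stage. Both equal $N^{-r/a}$ when $b=a$, so replay then gives no polynomial gain. Both are at most the statistical error when $b\ge2a-1$. In that case SGD attains the minimax rate, up to logarithms, once

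$$
T\ge N^{1+p(a/(1+r)-1)}.
$$

### 2.3 The Gain Requires Both Schedules to Oscillate

A sequence has *at most $M$ monotone pieces* if its time range can be split into at most $M$ intervals on each of which it is monotone.

**Theorem 2.2 (Informal).** *Under Assumption 2.1, suppose that at least one of $\gamma$ and $\eta$ has at most $M$ monotone pieces. Up to powers of $\log N$, the loss is at least*

$$
\min\{N^{-r/a},\,M^{-r/(1+r)}\}
$$

*with a converged checkpoint. With a shared optimum, it is at least the minimum of this quantity and $T^{-r/b}$.*

**Interpretation of Theorem 2.2.** Bounded $M$ covers the two-stage, zero-then-linear and three-stage data schedules of Wen et al. (2026), under independent sampling and with any LR schedule. It also covers cosine, linear and warmup-stable-decay LR schedules with boundedly many restarts, under any data schedule. None of these has a better exponent than the better of a tuned complete transition and training on PT data alone. The theorem does not exclude smaller gains, such as constant factors.

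Let $T=N^\kappa$ and $b>a$. With a converged checkpoint, Theorem 2.1 beats all these schedules polynomially for every $\kappa>1$. With a shared optimum, it does so exactly when

$$
1<\kappa<\min\{1+2\Delta,\ b/(1+r)\}.
$$

To reach the minimax rate from a converged checkpoint, both schedules need $N$ monotone pieces, up to logarithmic factors.

## 3 Conclusion

For hard power-law regression, we determined the scaling law of jointly optimal data and LR schedules up to logarithmic factors. Replay can improve its exponent by stabilizing large MT steps, and both schedules must oscillate to obtain this gain.

Several questions remain. 1) Our proofs use Gaussian features, commuting covariances and one sample per step. Large batches or adaptive optimizers may give different laws. 2) We bound the expected loss of schedules fixed in advance, with no reuse of MT samples. 3) We have run no language model experiments. The mechanism suggests testing strongly upweighted MT batches separated by PT replay, with both the weight and the spacing decreasing over time.

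## A Related Works

**Replay and data scheduling.** Kotha and Liang (2026) observe that replay improves target loss, and propose instability and overfitting as possible explanations. Zhu et al. (2026) jointly schedule data quality and batch size in a functional scaling law. Li et al. (2026b) show that separate learning rates for two domains reach trade-offs that remixing cannot. Their theory uses orthogonal domains, so one domain cannot stabilize the other.

**Learning rate scheduling on hard tasks.** The gap between one-pass SGD rates and minimax rates on hard tasks appears in Dieuleveut and Bach (2016). It persists under the optimized schedules of Li et al. (2026a) and Bordelon and Mori (2026). Pillaud-Vivien et al. (2018) close it, under additional assumptions, by making several passes over the target data. We use each target sample once. Our upper bound uses geometric LR decay (Ge et al., 2019) and the Volterra description of SGD noise (Paquette et al., 2021).

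**Long steps and auxiliary losses.** Alternating long steps with short stabilizing ones is a known idea for deterministic problems (Gear and Kevrekidis, 2003; Oymak, 2021; Altschuler and Parrilo, 2023). In our model, Theorem 2.2 shows that it gives no polynomial gain with MT data alone. Chayti and Karimireddy (2022) and Woodworth et al. (2023) accelerate optimization with an auxiliary loss of similar curvature, using corrected updates. We keep the SGD update unchanged, and our gain requires the two spectra to differ.

**Regression with two sources.** Wu et al. (2022) analyze pretraining followed by fine-tuning under covariate shift. Wu et al. (2026) identify when auxiliary samples improve minimax rates under power-law spectra, and Shabanzadeh et al. (2026) reach such rates by sequential transfer. Those gains use information in the auxiliary labels, which is absent from our converged checkpoint model. For equal covariances and different optima, Li and Zou (2026) show that two-stage training avoids the error floor of a fixed mixture. In our model with $b=a$, Theorem 2.1(i) shows that no schedule has a better exponent than two-stage training.

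**Comparison with Wen et al. (2026).** We take from their work the budgeted scheduling problem, the random choice of source at each step, and the question of joint optimality. They find exact optimal data schedules for prescribed LR schedules, in a block diagonal SDE with additive noise. We optimize both schedules in a different model, discrete SGD with its actual sampling noise, and our results hold up to logarithms. Sampling noise grows with the current error. This feedback, which additive noise omits, determines the exponent $p$.

## B Additional Theoretical Setup

We write $A\lesssim B$ if $A\le CB$, and $A\lessapprox B$ if $A\le C(\log N)^CB$. Constants depend only on $a,b,r,\sigma,\kappa_0$, and $N$ is sufficiently large in terms of these. By flipping coordinates we assume $w_i>0$. The series $\langle x,w\rangle$ converges in $L^2$ for both sources, since $g_i\le\lambda_i$ and $\|w\|_H<\infty$.

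A source is described by its spectrum $h$ and its optimum $u$. Thus $(h,u)$ is $(\lambda,w)$ or $(g,w^{\rm PT})$. Write $\|e\|_h^2=\sum_ih_ie_i^2$. The Gaussian identity $\mathbb E[x_i^2\langle x,e\rangle^2]=h_i\|e\|_h^2+2h_i^2e_i^2$ shows that one step $\theta\mapsto\theta'$ on this source satisfies

$$
\begin{aligned}
\mathbb E[\theta_i'\mid\theta]&=\theta_i-\eta h_i(\theta_i-u_i),\\
\operatorname{Var}(\theta_i'\mid\theta)&=\eta^2h_i^2(\theta_i-u_i)^2+\eta^2h_i\big(\|\theta-u\|_h^2+\sigma^2\big).
\end{aligned}\tag{1}
$$

We use two elementary bounds. For fixed $\alpha>1$ and $\beta>0$, comparison with an integral gives

$$
\sum_{i\ge1}i^{-\alpha}e^{-zi^{-\beta}}\lesssim(1+z)^{-(\alpha-1)/\beta},\qquad z\ge0.\tag{2}
$$

For a finite sequence $z_s\in[0,1]$, the inequality $z_s\le2(1-e^{-z_s})$ and telescoping give

$$
\sum_sz_s\exp\Big(-\sum_{s'>s}z_{s'}\Big)\le2.\tag{3}
$$

## C Formal Statements of Theoretical Results

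All statements use the setup of Section 2.1, Assumption 2.1, and $N\le T\le N^{\kappa_0}$. Let $\Phi$ denote $\Phi_{\rm cv}$ or $\Phi_{\rm sh}$ according to the model.

**Theorem C.1 (Upper bound).** *In each model, some joint schedule with $\gamma_t\in\{0,1\}$ has $R\lessapprox\Phi$. Moreover, a complete transition with a suitable LR schedule has $R\lessapprox N^{-r/a}$ in both models. With a shared optimum, PT data alone can attain $R\lessapprox T^{-r/b}$.*

**Theorem C.2 (Lower bound).** *In each model, every joint schedule has $R\gtrapprox\Phi$.*

**Theorem C.3 (Few monotone pieces).** *If $\gamma$ or $\eta$ has at most $M$ monotone pieces, then*

$$
R\gtrapprox
\begin{cases}
\min\{N^{-r/a},M^{-r/(1+r)}\},&\text{converged checkpoint},\\
\min\{N^{-r/a},M^{-r/(1+r)},T^{-r/b}\},&\text{shared optimum}.
\end{cases}
$$

**The replay schedule.** Fix a small constant $\varepsilon\in(0,1)$, and let $\Lambda=(\log N)^A$ for a large constant $A\ge1$. Take a real number $k$ with

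$$
N^{1/a}\le k\le\min\{N^{1/(1+r)},N_{\rm eff}^{1/a}\}.\tag{4}
$$

Set

$$
n=\left\lfloor\frac{N}{2(1+a\log_2N)}\right\rfloor,\qquad
L=\lfloor\log_2(k^a/\Lambda^2)\rfloor,\qquad
\mu_\ell=2^\ell/n.
$$

Run phases $\ell=L,L-1,\dots,0$. Phase $\ell$ contains $n$ MT steps with LR $\mu_\ell$. Call the phase and its MT steps *long* if $\mu_\ell>\varepsilon$, and *short* otherwise. After each long step, insert $\lceil\Lambda\mu_\ell^p/\varepsilon\rceil$ PT steps with LR $\varepsilon$. Their cumulative LR $\tau_\ell$ lies in $[\Lambda\mu_\ell^p,2\Lambda\mu_\ell^p]$.

There are at most $N/2$ MT steps. By (4), the number of replay steps is at most a constant times

$$
n\Lambda\mu_L^p\lesssim(\log N)^{p-1}\Lambda^{1-2p}\,N(k^a/N)^p=o(T).
$$

The schedule is therefore feasible. Unused steps are placed at the beginning, as PT steps with LR zero.

**The minimax rate.** With a converged checkpoint, no estimator improves on $N^{-r/(1+r)}$ uniformly over the signs of $w$. This is Assouad's standard argument. Flipping $w_i$ changes the law of the data by at most $2Ni^{-1-r}/\sigma^2$ in Kullback–Leibler divergence. For $i\ge(4N/\sigma^2)^{1/(1+r)}$, Pinsker's inequality bounds the total variation distance by $1/2$. Under uniformly random signs, each such coordinate therefore contributes at least a constant times $i^{-1-r}$ to the loss.

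## D Proof of Theorem C.1

In this appendix the source $(h_t,u_t)$ of step $t$ is deterministic. Until $\varepsilon$ is fixed in Lemma D.2, implicit constants do not depend on it unless marked.

### D.1 Derivation of the Error Recursion

Define a reference path by $\psi_0=0$ and

$$
\psi_{t,i}=\psi_{t-1,i}+\min\{\eta_th_{t,i},1\}(u_{t,i}-\psi_{t-1,i}).
$$

Then $\psi_{t,i}\in[0,w_i]$. Put

$$
q_{t,i}=\mathbb E(\theta_{t,i}-\psi_{t,i})^2,\qquad Q_t=\sum_ih_{t,i}q_{t-1,i}.
$$

Note that $\mathbb E\|\theta_{t-1}-u_t\|_{h_t}^2\le2Q_t+2\|w\|_H^2$.

If $\eta_th_{t,i}\le1$, the conditional mean of $\theta_{t,i}-\psi_{t,i}$ is $(1-\eta_th_{t,i})(\theta_{t-1,i}-\psi_{t-1,i})$. Otherwise $\psi_{t,i}=u_{t,i}$, and the square of this conditional mean is at most $\eta_t^2h_{t,i}\|\theta_{t-1}-u_t\|_{h_t}^2$. In both cases, (1) gives

$$
q_{t,i}\le e^{-\eta_th_{t,i}}q_{t-1,i}+C\eta_t^2h_{t,i}(1+Q_t).
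$$

Let $S(s,t)$ and $U(s,t)$ be the sums of the MT and PT learning rates strictly between steps $s$ and $t$. Iterating gives

$$
q_{t-1,i}\lesssim\sum_{s<t}\eta_s^2h_{s,i}(1+Q_s)e^{-\lambda_iS(s,t)-g_iU(s,t)}.\tag{5}
$$

Let $\nu=(a+b-1)/b\in(1,2)$ and $K(z)=(1+z)^{-\nu}$. By (2),

$$
\sum_ig_i^2e^{-g_iz}\le\sum_i\lambda_ig_ie^{-g_iz}\lesssim K(z).\tag{6}
$$

Since $\nu>1$, we also have

$$
\varepsilon\sum_{j\ge0}K(\varepsilon j)\lesssim1,\qquad
\varepsilon\sum_{j=0}^{m-1}K(\varepsilon j)K(\varepsilon(m-1-j))\lesssim K(\varepsilon m).\tag{7}
$$

The second bound follows from the first, because one factor in each product is $O(K(\varepsilon m))$.

### D.2 Replay Keeps the Long Steps Stable

For the replay schedule, define

$$
F_t=\sum_{\substack{s<t\\ s\text{ long}}}\eta_s^2K(U(s,t)),\qquad
D_t=\sum_{\substack{s<t\\ s\text{ MT}}}\eta_s^2\sum_i\lambda_i^2e^{-\lambda_iS(s,t)-g_iU(s,t)}.
$$

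**Lemma D.1.** *Let $A$ be sufficiently large. For each fixed $\varepsilon$ and all sufficiently large $N$, every MT step $t$ has $F_t\le1$ and $D_t\lesssim\varepsilon$.*

*Proof.* By (3), short steps contribute at most $2\varepsilon\sum_i\lambda_i$ to $D_t$. There are $O(\log N)$ phases. It therefore suffices to show that each long phase contributes $O_\varepsilon(\log^{-2}N)$ to both $F_t$ and $D_t$.

Fix a long phase with parameters $(\mu,\tau)$. Since $t$ is an MT step, the $j$th most recent MT step $s<t$ of this phase has $U(s,t)\ge j\tau$ and $S(s,t)\ge(j-1)\mu$. The phase contributes $O(\mu^2\tau^{-\nu})$ to $F_t$. This is $O_\varepsilon(\Lambda^{-1})$, because $p\nu\ge2$ and $\mu>\varepsilon$.

For $D_t$, sum the geometric series and use $(1-e^{-z})^{-1}\le1+1/z$. The contribution is at most

$$
\mu^2\sum_i\lambda_i^2e^{-\tau g_i}+\mu^2\sum_i\frac{\lambda_i^2e^{-\tau g_i}}{\mu\lambda_i+\tau g_i}.
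$$

By (2) and $p\ge2b/(2a-1)$, the first term is $O(\mu^2\tau^{-(2a-1)/b})=O_\varepsilon(\Lambda^{-(2a-1)/b})$.

Split the second term at $i_0=(\mu\log^2N)^{1/(a-1)}\ge1$. The indices $i>i_0$ contribute at most $\mu\sum_{i>i_0}\lambda_i\lesssim\log^{-2}N$. The remaining indices contribute at most

$$
\frac{\mu^2}{\tau}\sum_{i\le i_0}i^{b-2a}e^{-\tau g_i}.
$$

If $b<2a-1$, this is again $O(\mu^2\tau^{-(2a-1)/b})$ by (2). If $b\ge2a-1$, then $p=(b-1)/(a-1)$, and it is at most a constant times

$$
\frac{\mu^2}{\tau}\,i_0^{\,b-2a+1}\log(2i_0)\lesssim\frac{\mu^p}{\tau}(\log N)^C\le\frac{(\log N)^C}{\Lambda},
$$

where $C$ does not depend on $A$. Taking $A$ large proves the lemma. ∎

**Lemma D.2.** *There are constants $\varepsilon$ and $C_2$ such that $Q_t\le1$ at every MT step and $Q_t\le1+C_2F_t$ at every replay step.*

*Proof.* We use induction on $t$ in (5). By (6), earlier replay steps contribute to $Q_t$ at most

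$$
C\varepsilon^2\sum_{\substack{s<t\\s\text{ replay}}}K(U(s,t))(2+C_2F_s)\le C_1\varepsilon(1+C_2F_t).
$$

For the inequality, expand $F_s$, exchange the sums and apply (7).

Earlier MT steps contribute at most $C_1D_t$ if $t$ is an MT step. If $t$ is a replay step, all earlier MT steps are long, and by (6) they contribute at most $C_1F_t$. Here $C_1$ depends on neither $\varepsilon$ nor $C_2$.

Take $C_2=2C_1$ and $\varepsilon\le1/(2C_1)$. At a replay step, the total is at most $1+C_2F_t$. At an MT step, Lemma D.1 shows that the total is $O(\varepsilon)$, which is at most one for small $\varepsilon$. ∎

### D.3 Completing the Proof

We have $R\le2\sum_i\lambda_iq_{T,i}+2\|\psi_T-w\|_H^2$.

**Step 1: the variance term.** Let $s$ be a replay step in the block following the long step $s'$. Since $K$ is decreasing and $F_{s'}\le1$,

$$
1+Q_s\lesssim1+\eta_{s'}^2K(U(s',s)).
$$

Insert this into (5) with $t=T+1$. We have $S(s,T+1)=S(s',T+1)$ and $g_i\le\lambda_i$. By (7), the second part, summed over the block, is therefore $O(\eta_{s'}^2\lambda_ie^{-\lambda_iS(s',T+1)})$. The term for $s'$ itself satisfies the same bound.

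All replay precedes the short steps, whose total LR is at least $\varepsilon n/2$ if any replay occurs. By (3), the constant part, summed over all replay steps, is $O(e^{-\lambda_i\varepsilon n/2})$.

The MT learning rates after phase $\ell$ sum to $2^\ell-1$. Using (2), we obtain

$$
\begin{aligned}
\sum_i\lambda_iq_{T,i}
&\lesssim\sum_{\ell=0}^L\frac{4^\ell}{n}\sum_i\lambda_i^2e^{-\lambda_i(2^\ell-1)}+\sum_i\lambda_ie^{-\lambda_i\varepsilon n/2}\\
&\lesssim\frac kn+n^{-(a-1)/a}\lessapprox k^{-r}.
\end{aligned}
$$

The last step uses $k^{1+r}\le N$ and $(a-1)/a>r/(1+r)$.

**Step 2: the bias term.** Consider the relative error $\rho_i=1-\psi_{t,i}/w_i\in[0,1]$. An MT step multiplies it by at most $e^{-\eta_t\lambda_i}$. With a shared optimum, replay does not increase it. Hence (2) gives

$$
\|\psi_T-w\|_H^2\lesssim2^{-Lr/a}\lessapprox k^{-r}.
$$

The largest $k$ allowed by (4) then gives $R\lessapprox N^{-r/(1+r)}+N_{\rm eff}^{-r/a}$.

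With a converged checkpoint, each replay step increases $\rho_i$ by at most $\varepsilon g_i$. At the end of training,

$$
\rho_i\le e^{-\lambda_i2^L}+g_i\sum_{\ell\text{ long}}n\tau_\ell e^{-\lambda_i(2^\ell-1)}.
$$

Apply Cauchy–Schwarz over the phases and then (2). With $j_\ell=2^{\ell/a}$, this yields

$$
\|\psi_T-w\|_H^2\lessapprox k^{-r}+\max_{\ell\text{ long}}j_\ell^{-r}\big(N^{1-p}j_\ell^{\,ap-b}\big)^2.
$$

The last expression is a power of $j_\ell\in[(\varepsilon n)^{1/a},k]$, so it is bounded by its values at the endpoints. Thus

$$
R\lessapprox k^{-r}+N^{-(r+2\Delta)/a}+k^{-r}\big(N^{1-p}k^{ap-b}\big)^2.
$$

Direct calculation gives $ap>b$ and

$$
\frac{p-1}{ap-b}=\min\left\{\frac{1+2\Delta}{b},\,1\right\}.\tag{8}
$$

Choose $k=\min\{N^{1/(1+r)},N_{\rm eff}^{1/a},N^{(1+2\Delta)/b}\}$, which satisfies (4). By (8), $N^{1-p}k^{ap-b}\le1$. Therefore $R\lessapprox\Phi_{\rm cv}$.

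**Step 3: schedules with one active source.** For $k=N^{1/a}$ there is no long phase. The schedule is a complete transition, and Steps 1 and 2 give $R\lessapprox N^{-r/a}$ in both models.

With a shared optimum, we can instead use only PT data. Let $n'=\lfloor T/(1+\log_2T)\rfloor$ and $L'=\lfloor\log_2(\varepsilon n')\rfloor$. For $\ell=L',\dots,0$, take $n'$ steps with LR $2^\ell/n'$, and give all other steps LR zero. For small $\varepsilon$, induction using (3) and (5) gives $Q_t\le1$. Then (2), (5) and (6) give

$$
R\lesssim2^{-L'r/b}+\sum_{\ell=0}^{L'}\frac{4^\ell}{n'}2^{-\ell\nu}
\lessapprox T^{-r/b}+T^{-(a-1)/b}\lesssim T^{-r/b}.
$$

The better of this schedule and the replay schedule has $R\lessapprox\Phi_{\rm sh}$. ∎

## E Proof of Theorem C.2

Fix an arbitrary joint schedule. Let $m_{t,i}$ and $v_{t,i}$ be the mean and variance of $\theta_{t,i}$. Let $\mathbb E_t$ average over the source $(h,u)$ of step $t$, and put $z_{t,i}=\eta_t\mathbb E_th_i$. Then

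$$
m_{t,i}=(1-z_{t,i})m_{t-1,i}+\eta_t\mathbb E_t[h_iu_i].\tag{9}
$$

We apply the law of total variance to (1) in two ways. Conditioning first on $\theta_{t-1}$ gives

$$
v_{t,i}\ge(1-z_{t,i})^2v_{t-1,i}+\eta_t^2\,\mathbb E_t\Big[h_i\Big(\sigma^2+\|m_{t-1}-u\|_h^2+\sum_{i'}h_{i'}v_{t-1,i'}\Big)\Big].\tag{10}
$$

Conditioning first on the source, and using $(1-z)^2+z^2\ge e^{-2z}$ for $z\ge0$, gives

$$
v_{t,i}\ge\mathbb E_t\Big[e^{-2\eta_th_i}v_{t-1,i}+\eta_t^2h_i\sum_{i'}h_{i'}v_{t-1,i'}\Big].\tag{11}
$$

### E.1 The Final Window

For real $j\ge1$, let $B_j=\{i\in\mathbb N:j\le i<2j\}$, so that $|B_j|\ge j/2$. Call a real number $k\ge1$ *resolved* if $R\le c_0k^{-r}$, where $c_0\in(0,1)$ is a sufficiently small constant.

For an interval $I$ of steps, write

$$
S_I=\sum_{t\in I}\gamma_t\eta_t,\qquad U_I=\sum_{t\in I}(1-\gamma_t)\eta_t.
$$

Given a resolved $k$, let $W$ be the longest final interval with $S_Wk^{-a}+U_Wk^{-b}\le1/2$. Abbreviate $S=S_W$ and $U=U_W$. For $i\in B_k$ we have $\sum_{t\in W}z_{t,i}\le1/2$, and hence

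$$
\prod_{t\in W}(1-z_{t,i})\ge\tfrac12.\tag{12}
$$

All lemmas below concern a resolved $k$ and its window $W$.

**Lemma E.1.** *We have $Sk^{-a}+Uk^{-b}\ge1/4$ and $k\lesssim T$. Moreover,*

$$
\sum_{t\in W}\gamma_t\eta_t^2\lesssim Rk^{2a-1},\qquad
\sum_{t\in W}(1-\gamma_t)\eta_t^2\lesssim Rk^{a+b-1}.\tag{13}
$$

*Proof.* If $W$ were the whole run, (9) would give $0\le m_{T,i}\le w_i/2$ on $B_k$. Then $R\gtrsim k^{-r}$, which is impossible for small $c_0$. So there is a step $t_0$ immediately before $W$.

By (10) and (12), each $i\in B_k$ satisfies

$$
v_{T,i}\ge\frac{\sigma^2}{4}\sum_{t\ge t_0}\eta_t^2\,\mathbb E_th_i.
$$

Multiplying by $\lambda_i$ and summing over $B_k$ proves (13), with $t_0$ included in both sums.

Let $z_t=\eta_t(\gamma_tk^{-a}+(1-\gamma_t)k^{-b})$. Convexity and $b\ge a$ now give $\sum_{t\ge t_0}z_t^2\lesssim R/k$. For small $c_0$ this implies $z_{t_0}\le1/4$, so maximality of $W$ gives $\sum_{t\in W}z_t\ge1/4$. Finally, Cauchy–Schwarz gives $1\lesssim TR/k$, and thus $k\lesssim T$. ∎

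The next lemma shows that forgetting cannot be offset by overshooting the target earlier in training.

**Lemma E.2.** *With a converged checkpoint, $R\gtrsim k^{-r}(Uk^{-b})^2$. In particular, for small $c_0$, we have $U<k^b/8$ and $S\ge k^a/8$.*

*Proof.* Fix $i\in B_k$ and omit it from the notation. Let $s$ be the last step with $z_{s,i}>1$, or $s=0$ if there is none. Then $s$ precedes $W$.

We first show that $v_s\gtrsim m_s^2$. This is trivial for $s=0$. Otherwise put

$$
f=\eta_s\gamma_s\lambda w,\qquad d=m_{s-1}-m_s=z_{s,i}m_{s-1}-f.
$$

By (10) and Jensen's inequality, $v_s\ge\eta_s^2\mathbb E_s[h^2(m_{s-1}-u)^2]\ge d^2$. Also $v_s\ge\eta_s^2\gamma_s\lambda\sigma^2\ge\sigma^2f^2$, because $\lambda w^2\le1$. Since $z_{s,i}>1$, we have $|m_{s-1}|\le|d|+f$, and so $|m_s|\le2|d|+f$. This proves the claim.

Let $\Pi=\prod_{t>s}(1-z_{t,i})$. By (9), $w-m_T=\rho_Tw-\Pi m_s$, where

$$
\rho_s=1,\qquad \rho_t=(1-z_{t,i})\rho_{t-1}+\eta_t(1-\gamma_t)g.
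$$

Every term in this recursion is nonnegative, so (12) gives $\rho_T\ge gU/2$. By (10), $v_T\ge\Pi^2v_s\gtrsim(\Pi m_s)^2$. Consequently,

$$
\mathbb E(\theta_T-w)^2=(\rho_Tw-\Pi m_s)^2+v_T\gtrsim\rho_T^2w^2.
$$

Multiply by $\lambda_i$ and sum over $B_k$. The last assertion follows from $R\le c_0k^{-r}$ and Lemma E.1. ∎

### E.2 A Necessary Condition for Stability

**Lemma E.3.** *Let $1\le j\le k$. Set $X_t=\eta_tj^{-a}$ if step $t$ uses MT data, and $X_t=\eta_tj^{-b}$ otherwise. Every interval $I\subseteq W$ satisfies*

$$
\sum_{t\in I}\mathbb E_t\min\{1,jX_t^2\}\lesssim\sum_{t\in I}\mathbb E_t\min\{X_t,1/j\}+\log N.\tag{14}
$$

*In particular, the left side is $O(S_Ij^{-a}+U_Ij^{-b}+\log N)$.*

*Proof.* Let $V_t=\min_{i\in B_j}v_{t,i}$ and $c=4^{-b}/2$. By (11),

$$
V_t\ge V_{t-1}\,\mathbb E_t\big[e^{-2X_t}+cjX_t^2\big].
$$

If $cjX\ge4$, then $e^{-2X}+cjX^2\ge1+cjX^2/2$. Otherwise $X\lesssim\min\{X,1/j\}$, and we use $e^{-2X}+cjX^2\ge e^{-2X}(1+cjX^2)$. In both cases,

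$$
\log(e^{-2X}+cjX^2)\ge c'\min\{1,jX^2\}-C\min\{X,1/j\}.\tag{15}
$$

Steps with $\eta_t<1/T$ contribute at most one in total to the left side of (14), since $jX_t^2\le\eta_t^2$. If $I$ contains at most one other step, we are done. Otherwise let $s<s'$ be the first and last steps of $I$ with LR at least $1/T$. The steps not strictly between them contribute at most three.

By (10), $V_s\ge\sigma^2T^{-2}(2k)^{-b}$. For any $i\in B_k$, (10) and (12) also give

$$
1\ge R\ge\tfrac14\lambda_iv_{s',i}\ge\tfrac14(2k)^{-a-2b}T^{-2}V_{s'-1}.
$$

Since $k\lesssim T\le N^{\kappa_0}$, it follows that $\log(V_{s'-1}/V_s)\lesssim\log N$. Take logarithms in the recursion for $V_t$, apply Jensen's inequality and (15), and sum over $s<t<s'$. This proves (14). ∎

Lemma E.3 bounds the cumulative LR of replay from below. To bound the number of replay steps, we must also handle large PT learning rates. We do this by combining all scales. Define

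$$
\Gamma(J)=\sum_{t\in W}\gamma_t\min\{1,\eta_t^2J^{1-2a}\},\qquad \zeta=\frac{2b}{2b-1}>1.
$$

**Lemma E.4.** *Let $1\le J\le k$ and $\bar\eta_t=\min\{\eta_t,J^{b-1/2}\}$. Then*

$$
J^b\Gamma(J)+\sum_{t\in W}(1-\gamma_t)\bar\eta_t^{\,\zeta}\lessapprox SJ^{b-a}+T+J^b.\tag{16}
$$

*Proof.* Apply (14) with $I=W$, multiply by $j^b$, and sum over all $j\in\{J,J/2,J/4,\dots\}$ with $j\ge1$.

On the left, the MT terms contribute at least $J^b\Gamma(J)$. If $\bar\eta_t\ge1$, one of the scales is within a factor of two of $\bar\eta_t^{\,2/(2b-1)}$. At that scale, $j^b\min\{1,\eta_t^2j^{1-2b}\}\gtrsim\bar\eta_t^{\,\zeta}$. Steps with $\bar\eta_t<1$ contribute at most $T$ to the sum in (16).

On the right, each PT term satisfies $j^b\min\{\eta_tj^{-b},1/j\}\le\bar\eta_t$. The left side of (16) is therefore at most a constant times

$$
T+\Big(SJ^{b-a}+J^b+\sum_{t\in W}(1-\gamma_t)\bar\eta_t\Big)\log N.
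$$

Young's inequality gives $C\bar\eta_t\log N\le\frac12\bar\eta_t^{\,\zeta}+C'(\log N)^{2b}$. Absorbing the first term into the left side proves (16). ∎

**Lemma E.5.** *If $U\ge k^b/8$, then $k^b\lessapprox T$.*

*Proof.* Use Lemma E.4 with $J=k$. By (13), steps with $\eta_t>k^{b-1/2}$ contribute $O(Rk^{a-1/2})$ to $U$. This is at most $k^b/16$ for small $c_0$. Hölder's inequality, (16) and $S\le k^a/2$ give

$$
k^b/16\le\sum_{t\in W}(1-\gamma_t)\bar\eta_t\lessapprox T^{1-1/\zeta}(k^b+T)^{1/\zeta}.
$$

If $k^b\ge T$, rearranging proves the claim. Otherwise it is immediate. ∎

### E.3 The Amount of Replay That Long Steps Require

Let $k_0=(N\log^{A'}N)^{1/a}$, where $A'$ is a sufficiently large constant.

**Lemma E.6.** *If $k\ge k_0$ and $S\ge k^a/8$, then*

$$
k^{1+r}\lesssim N,\qquad \min\{U,T\}\gtrapprox N^{1-p}k^{ap}.
$$

*Proof.* By Cauchy–Schwarz and (13), $k^{2a}\lesssim S^2\lesssim NRk^{2a-1}$. Since $R\le k^{-r}$, the first bound follows.

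Steps with $\eta_t<S/(4N)$ contribute at most $S/4$ to $S$. By (13), so do steps with $\eta_t>CRk^{a-1}$, for a large constant $C$. Divide the remaining learning rates into $O(\log N)$ dyadic classes. One class $[\mu,2\mu)$ has expected MT count

$$
\hat n=\sum_{t\in W:\ \mu\le\eta_t<2\mu}\gamma_t
$$

satisfying

$$
\hat n\mu\gtrsim\frac{S}{\log N},\qquad
\frac{S}{4N}\le\mu\le CRk^{a-1},\qquad
\hat n\gtrsim\frac{k^{1+r}}{\log N}.\tag{17}
$$

The third bound follows from the first two. For small $c_0$, we have $(\log N)^{A'}/32\le\mu\le k^{a-1}$. Since $k\ge N^{1/a}$, we also have $\hat n\ge k$ for large $N$.

Put $Y=\min\{U,T\}$. Lemmas E.3 and E.4, together with (17), show that for all $J\in[1,k]$,

$$
\hat n\min\{1,\mu^2J^{1-2a}\}\le\Gamma(J)\le\Lambda_0\big(\hat n\mu J^{-a}+YJ^{-b}+1\big).\tag{18}
$$

Here $\Lambda_0\ge1$ is a fixed power of $\log N$ that does not depend on $A'$. We test (18) at two scales, both at most $k$.

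First take $J=\mu^{2/(2a-1)}$. The left side is $\hat n$, and $\mu J^{-a}=J^{-1/2}$. For large $A'$ and $N$, the first and last terms on the right are each at most $\hat n/4$. Hence

$$
Y\ge\hat n\mu^{2b/(2a-1)}/(2\Lambda_0).
$$

Next take $J=(\mu/(4\Lambda_0))^{1/(a-1)}$. For large $A'$ we have $J\ge16\Lambda_0^2$, so (18) becomes

$$
16\Lambda_0^2\hat n/J\le4\Lambda_0^2\hat n/J+\Lambda_0YJ^{-b}+\Lambda_0.
$$

Since $\hat n\ge J$, this gives $Y\ge\hat nJ^{b-1}\gtrapprox\hat n\mu^{(b-1)/(a-1)}$.

Combining the two scales and using (17),

$$
Y\gtrapprox\hat n\mu^p\gtrapprox S\mu^{p-1}\gtrsim N^{1-p}k^{ap}.\qquad ∎
$$

### E.4 Completing the Proof

Let $k_*=(c_0/R)^{1/r}$. If $k_*\le k_0$, then $R\gtrapprox N^{-r/a}\gtrsim\Phi$ in both models. We may therefore assume $k_*>k_0$, so that both $k_*$ and $k_0$ are resolved.

Take $k=k_*$. If $U\ge k^b/8$, then Lemma E.2 shows that the model has a shared optimum. Lemma E.5 gives $R\gtrapprox T^{-r/b}\ge\Phi_{\rm sh}$.

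Otherwise $S\ge k^a/8$ by Lemma E.1. Lemma E.6 gives $k^{1+r}\lesssim N$ and $k^a\lessapprox N_{\rm eff}$, so

$$
R\gtrapprox N^{-r/(1+r)}+N_{\rm eff}^{-r/a}.
$$

This completes the shared optimum case and gives the first two terms of $\Phi_{\rm cv}$.

For the third term, Lemma E.6 and $U\le k^b/2$ give $k^{ap-b}\lessapprox N^{p-1}$. If $b\le2a-1$, then (8) yields $R\gtrapprox N^{-r(1+2\Delta)/b}$. If $b>2a-1$, this term is already smaller than $N^{-r/(1+r)}$.

For the fourth term, take $k=k_0$ and its window. Lemma E.2 gives $S\ge k_0^a/8$, and Lemma E.6 then gives $U\gtrapprox N$. Applying Lemma E.2 again,

$$
R\gtrsim k_0^{-r-2b}U^2\gtrapprox N^{-(r+2\Delta)/a}.\qquad ∎
$$

## F Proof of Theorem C.3

Take $k=k_*$. As in Appendix E.4, the case $k\le k_0$ gives $R\gtrapprox N^{-r/a}$. The case $U\ge k^b/8$ occurs only with a shared optimum and gives $R\gtrapprox T^{-r/b}$.

In the remaining case there are $\mu$ and $\hat n$ satisfying (17). It suffices to prove

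$$
\hat n\lesssim M\log^2N,
$$

because (17) then gives $k^{1+r}\lessapprox M$, and thus $R\gtrapprox M^{-r/(1+r)}$.

Put $J_a=\mu^{2/(2a-1)}$ and $J_b=\mu^{2/(2b-1)}$. For large $A'$ we have $\log^4N\le J_b\le J_a\le k$. At scale $j=J_b$, every step with $\eta_t\ge\mu$ has $jX_t^2\ge1$, whichever source it uses.

**Case 1: the LR schedule has at most $M$ monotone pieces.** The steps of $W$ with $\eta_t\in[\mu,2\mu)$ form at most $M$ intervals. On each such interval $I$, (14) at scale $J_b$ gives

$$
|I|\lesssim|I|/J_b+\log N.
$$

Thus $|I|\lesssim\log N$, and $\hat n\lesssim M\log N$.

**Case 2: the data schedule has at most $M$ monotone pieces.** Steps with $\gamma_t<1/T$ contribute at most one to $\hat n$. The other steps of $W$ can be split into $O(M\log N)$ intervals, on each of which $\gamma_t\in(\bar\gamma/2,\bar\gamma]$ for some $\bar\gamma\le1$. Fix such an interval $I$, and let $\hat n_I$ be its contribution to $\hat n$. Note that $U_I\le2S_I/\bar\gamma$.

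If $\bar\gamma J_a^{\Delta}\ge1$, then $U_IJ_a^{-b}\le2S_IJ_a^{-a}$. Lemma E.3 at scale $J_a$ gives

$$
\hat n_I\lesssim S_IJ_a^{-a}+\log N=\frac{S_I}{\mu\sqrt{J_a}}+\log N.
$$

Otherwise $\bar\gamma J_b^{\Delta}<1$, so $S_IJ_b^{-a}+U_IJ_b^{-b}\le3S_IJ_b^{-b}/\bar\gamma$. The interval contains at least $\hat n_I/\bar\gamma$ steps with $\eta_t\ge\mu$. Lemma E.3 at scale $J_b$, multiplied by $\bar\gamma$, gives

$$
\hat n_I\lesssim S_IJ_b^{-b}+\log N=\frac{S_I}{\mu\sqrt{J_b}}+\log N.
$$

Sum over the intervals, and use $J_a\ge J_b$ and $S/\mu\lesssim\hat n\log N$. We obtain

$$
\hat n\lesssim\frac{\hat n\log N}{\sqrt{J_b}}+M\log^2N.
$$

Since $J_b\ge\log^4N$, the first term can be absorbed into the left side. This proves the theorem. ∎
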